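# Overcomplete Sigmoidal Generators Are Identifiable from the Boundary of Their Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability of deep generative models is poorly understood when there are more latent variables than observed ones. We show that almost every deep sigmoidal generator whose hidden layers are wider than its input is determined by the joint distribution of two outputs, whatever its latent dimension. The latent distribution may be any unknown distribution whose support is a sphere or a ball, and uniqueness holds among all networks with no more neurons. For latent distributions with full support, we give a condition on the generator that is almost surely necessary and sufficient. Under that condition, Gaussian mixture priors with distinct covariances are identifiable too.

## 1 Introduction

A generative model $X=f(Z)$ is identifiable if the distribution of $X$ determines $f$ up to a simple change of latent coordinates. This fails when $f$ is unrestricted (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Positive results for deep generators typically assume that the latent dimension $k$ is at most the observed dimension $n$, and often that $f$ is injective.

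The *overcomplete* case $k>n$ arises whenever there are fewer sensors than sources. Kivva et al. (2022, Section 3.1) leave it open, and consider identifiability there unlikely without stronger assumptions or a weaker notion of identifiability.

We resolve the question for generic fully connected sigmoidal generators, of any depth and with hidden layers wider than $k$, when the latent distribution is unknown. We assume no injectivity, independence, sparsity or side information. The generator is recovered from an arbitrarily small piece of the boundary of the support of $X$.

### 1.1 Prior work

In linear independent component analysis, an overcomplete mixing matrix is identifiable when the sources are independent and non-Gaussian (Eriksson & Koivunen, 2004). For nonlinear models, auxiliary variables give identifiability of injective decoders (Khemakhem et al., 2020a) and of overcomplete features in conditional energy-based models (Khemakhem et al., 2020b).

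Without auxiliary variables, Kivva et al. (2022) identify injective piecewise affine decoders with Gaussian mixture priors. Wu (2026) removes injectivity when $k=n$ and every affine piece is invertible. Manring & Huang (2026) treat analytic mixing of Laplace-like sources. The shape of the support has been used to separate post-nonlinear mixtures (Babaie-Zadeh et al., 2002) and to identify injective polynomial decoders (Ahuja et al., 2023).

A separate line of work recovers the weights of a tanh network from its input-output map (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). In our problem the inputs are never observed.

Our main tool is the theorem of Ax (1971), together with the differential forms in its proof. Marcotte & Bruna (2026) apply Ax's theorem to interpolation by attention networks. In algebraic geometry, recovering a map from its critical values is the subject of Chisini's conjecture (Kulikov, 1999).

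### 1.2 Contribution

When $k>n$, the density of $X$ is an integral over a fiber of $f$. Two generators with the same distribution need not be related by any change of latent variables, so the usual comparison of Jacobians is unavailable.

We work instead on the boundary of the support, where both generators must have critical points. Along a boundary curve, let $u_i$ be the pre-activation of neuron $i$, and let $\delta_i$ be the signal it receives when the normal vector is backpropagated. We show that the tensor $\sum_i u_i\otimes\delta_i$, taken over $\mathbb Q$ and with $u_i$ modulo constants, depends only on the curve. It plays the role that Dehn's invariant plays for polyhedra. Its rank counts the neurons, and a Galois argument then recovers them one at a time.

This gives identifiability for spheres and balls (Theorem 8), an exact criterion for full support (Theorem 9), and recovery of Gaussian mixture priors (Theorem 10).

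## 2 Problem setup

Let $Z\in\mathbb R^k$ have distribution $P$, and let $X=f(Z)\in\mathbb R^n$.

> **(AL)** The support $M$ of $P$ is $\mathbb R^k$, the closed unit ball, or the unit sphere, and $2\le n\le\dim M$.

### 2.1 Generator class

**Definition 1 (Network).** A network with $L\ge1$ hidden layers, of widths $n_1,\dots,n_L$, is a map
$$y^0=z,\qquad u^\ell=W^\ell y^{\ell-1}+b^\ell,\qquad y^\ell=\tanh u^\ell,\qquad f(z)=W^{L+1}y^L+b^{L+1}.$$
It has $N=\sum_\ell n_\ell$ neurons, which we index by subscripts $i=1,\dots,N$.

The logistic sigmoid is an affine rescaling of tanh, so it is covered as well.

> **(AG)** The generator $f$ is a network with $n_\ell\ge k+1$ for $1\le \ell\le L$. Its weights and biases are drawn from a joint distribution with a density.

"With probability 1" always refers to this draw. The exceptional event will depend neither on $P$ nor on the competing model.

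Backpropagation of a vector $\xi\in\mathbb R^n$ is the recursion
$$\delta^{L+1}=\xi,\qquad \kappa^\ell=(W^{\ell+1})^\top\delta^{\ell+1},\qquad \delta_i=(1-y_i^2)\kappa_i. \tag{1}$$
It gives $\nabla(\xi^\top f)=(W^1)^\top\delta^1$.

The support of $X$ is the compact set $K=\overline{f(M)}$. Let $K_\infty$ be the closed set of limits of $f(z_m)$ with $z_m\in M$ and $\|z_m\|\to\infty$. Then $K=f(M)\cup K_\infty$.

The following properties hold with probability 1, since each can fail only on countably many zero sets of nonzero analytic functions of the parameters.

- **(G1)** Any $k$ rows of $W^1$ are independent, and its column space contains no nonzero rational vector.
- **(G2)** For $\ell\ge2$, the columns of $W^\ell$ have distinct positive norms.
- **(G3)** The differential of $f|_M$ has rank $n$ somewhere, and hence almost everywhere. In particular, $K$ is the closure of its interior.

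### 2.2 Competitor class

Quantities belonging to a competing model carry a tilde.

> **(AC)** The competitor $g\colon\mathbb R^{\tilde k}\to\mathbb R^n$ is a network with $\tilde N$ neurons and arbitrary depth, widths and weights. The support $\tilde M$ of its latent distribution $\tilde P$ is $\mathbb R^{\tilde k}$ or a compact semialgebraic set. The variables $g(\tilde Z)$ and $f(Z)$ have the same distribution.

Adding independent centered Gaussian noise of unknown covariance to both models changes nothing. Networks are bounded, so the quadratic growth of the log moment generating function determines the covariance, and the noise can then be divided out.

To *relabel* a network is to permute neurons within layers and to change the signs of the incoming weights, bias and outgoing weights of some neurons. Relabeling preserves the function.

**Definition 2 (Copy).** The network $g$ is a *copy of $f$ through* an affine map $T\colon\mathbb R^k\to\mathbb R^{\tilde k}$ if, after relabeling, it has the same hidden widths as $f$, the same $W^\ell,b^\ell$ for $\ell\ge2$, and
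$$\tilde W^1T(z)+\tilde b^1=W^1z+b^1\qquad\text{for all }z.$$

In that case $f=g\circ T$, and $T$ is injective by (G1).

A *stratum* is a semialgebraic, relatively open subset $S$ of a set $\{p_1=\dots=p_c=0\}$, where the $p_a$ are real polynomials with independent gradients on $S$. We allow $c=0$. Every semialgebraic set is a finite union of strata, by repeatedly removing nonsingular points (Bochnak et al., 1998, Section 3.3).

**Lemma 1.** Under (AC), $K$ is a finite union of points and sets $\hat g(S)$, where $S$ is a stratum and $\hat g$ is either $g$ or a network with fewer than $\tilde N$ neurons. When $\hat g=g$, we have $S\subseteq\tilde M$.

The proof is in Appendix A.1.

### 2.3 Boundary patches

*Definable* means definable with real parameters in the real exponential field, which is o-minimal (Wilkie, 1996). Networks and the sets $K$ and $K_\infty$ are definable, jointly in the weights. We use these standard facts (van den Dries & Miller, 1994; van den Dries, 1998).

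- A definable surjection has a definable section.
- A definable map is analytic on some definable analytic submanifold of its domain of the same dimension.
- If all fibers of a definable surjection have dimension $e$, the dimensions of its domain and image differ by $e$.
- A definable set $A$ has finitely many components, and $\dim(\overline A\setminus A)<\dim A$ if $A\neq\emptyset$.

**Definition 3 (Patch).** A *patch* is a definable analytic hypersurface $\Gamma\subset\mathbb R^n$ with an analytic unit normal $\nu$. A network $g$ *traces* $\Gamma$ along a stratum $S$ if there is a definable analytic map $w\colon\Gamma\to S$ such that $g(w(x))=x$ and $w(x)$ is a critical point of $\nu(x)^\top g$ on $S$.

**Lemma 2.** Suppose $g(S)\subseteq K$, and let $B\subseteq\partial K\cap g(S)$ be definable of dimension $n-1$. Every definable section $w\colon B\to S$ of $g$ traces some patch contained in $B$.

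*Proof.* Restrict to a patch $\Gamma\subseteq B$ on which $w$ is analytic. The image of the differential of $g|_S$ at $w(x)$ contains $T_x\Gamma$. It is not all of $\mathbb R^n$, since $x$ is not interior to $K$. It therefore equals $T_x\Gamma=\nu(x)^\perp$. ∎

## 3 Bounded latent space

We first show that a traced patch determines the generator. Lemmas 3–7 do not use boundedness of $M$, and Section 4 will use them again.

### 3.1 Generic curves in a patch

Let $S$ be $\mathbb R^k$ or the unit sphere. A *critical pair* $(z,\xi)$ consists of a unit vector $\xi\in\mathbb R^n$ and a critical point $z$ of $\xi^\top f$ on $S$. If $z$ is nondegenerate, it continues to an analytic family of critical points $\zeta(\xi')$ for $\xi'\in\mathbb R^n$ near $\xi$.

For $m\in\mathbb Z^N\setminus\{0\}$, call the pair *$m$-regular* if $z$ is nondegenerate, every $\kappa_i$ is nonzero, and $\xi'\mapsto m^\top u(\zeta(\xi'))$ has nonzero derivative at $\xi$.

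> **(Regularity condition)** For both choices of $S$ and every $m$, the critical pairs that are not $m$-regular form a set of dimension at most $n-2$.

**Lemma 3.** If $n,k\ge2$, then under (AG) the (Regularity condition) holds with probability 1.

*Proof outline.* For fixed $(z,\xi)$, criticality imposes $\dim S$ conditions on the parameters, and a failure of regularity imposes at least one more. Letting $(z,\xi)$ vary adds $\dim S+n-1$ dimensions. Appendix A.2 gives the full proof. ∎

For an open interval $I$, let $\mathbb F$ be the fraction field of the complex-valued analytic functions on $I$. Real analytic functions on $I$ are *independent modulo constants* if no nontrivial rational combination of them is constant. We use the following case of Ax (1971, Theorem 3).

> **Ax's theorem.** If $v_1,\dots,v_r$ are independent modulo constants and $r\ge1$, then $\mathbb C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

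**Lemma 4.** Assume (G1) and the (Regularity condition). Suppose $f$ traces $\Gamma$ by a map $z(\cdot)$, along an open subset of $\mathbb R^k$ or along the unit sphere. Set
$$V=\ker (W^1)^\top\times\mathbb R^{N-n_1}\ \text{ in the open case},\qquad V=\mathbb R^N\ \text{ in the sphere case}.$$
Then $\Gamma$ contains an analytic curve $x(t)$, $t\in I$, along which a vector $\xi(t)=\xi_0+t\eta$ is normal to $\Gamma$. The curve can be chosen so that $z,u,y,\delta,\kappa$, evaluated at $z(x(t))$ and $\xi(t)$, have these properties.

(a) The $u_i$ are independent modulo constants, and no $\kappa_i$ vanishes identically.

(b) The vector $\delta$ takes values in $V$. Its coordinates in a basis of $V$, together with $t$, are algebraically independent over $\mathbb C$. The $\delta_i$ are linearly independent over $\mathbb Q$.

(c) In the open case, $z_1,\dots,z_k$ are algebraically independent over $\mathbb C(t,\delta,y)$. In the sphere case, every polynomial vanishing on $z(t)$ is a multiple of $\|z\|^2-1$.

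*Proof.* The map $x\mapsto(z(x),\nu(x))$ is a definable injection of $\Gamma$ into the critical pairs. Countably many sets of dimension at most $n-2$ cannot cover $\Gamma$. So some $x_0$ gives a pair that is $m$-regular for every $m$.

Near $x_0$ we have $x=f(\zeta(\nu(x)))$, so $\nu$ is a local diffeomorphism onto an open subset of the unit sphere of $\mathbb R^n$. Put $\xi_0=\nu(x_0)$ and $x(t)=\nu^{-1}(\xi(t)/\|\xi(t)\|)$. If $\eta$ avoids countably many hyperplanes, every $m^\top u$ has nonzero derivative at $t=0$. This proves (a).

Each $u_i$ lies in $\mathbb C[z,y]$, and each $\kappa_i$ lies in $\mathbb C[t,\delta]$. Moreover,
$$e^{2u_i}=\frac{1+y_i}{1-y_i},\qquad y_i^2=\frac{\kappa_i-\delta_i}{\kappa_i}. \tag{2}$$
By Ax's theorem, $\mathbb C(t,\delta,z)$ therefore has transcendence degree at least $N+1$.

In the open case, criticality says $(W^1)^\top\delta^1=0$. The field is then generated by $1+(N-k)+k$ elements, which must be algebraically independent. Since $y$ is algebraic over $\mathbb C(t,\delta)$, this also gives (c).

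In the sphere case, $(W^1)^\top\delta^1=\mu z$ for an analytic multiplier $\mu$. If $\mu\equiv0$, the transcendence degree is at most $1+(N-k)+(k-1)=N$, which is impossible. Since $\mu^2=\|(W^1)^\top\delta^1\|^2$, it follows that $z$ is algebraic over $\mathbb C(\delta)$. Hence $t,\delta_1,\dots,\delta_N$ are algebraically independent, and so are the $k$ coordinates of $\mu z$. Thus $\mathbb C(z)$ has transcendence degree $k-1$. This gives (c), because $\|z\|^2-1$ is irreducible.

Finally, a rational relation $m^\top\delta\equiv0$ forces $m\in V^\perp$, and then $m=0$ by (G1). ∎

### 3.2 An invariant of the boundary

Let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbb C$. It is the $\mathbb F$-vector space generated by symbols $da$ for $a\in\mathbb F$, subject only to $\mathbb C$-linearity and the Leibniz rule. The operator $d$ obeys the chain rule for rational functions, but not for the exponential. The defect is
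$$\omega(v)=e^{-v}\,d(e^v)-dv.$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. The next fact comes from the proof of Ax's theorem, and Appendix A.3 recalls the argument.

**Lemma 5.** If $v_1,\dots,v_r$ are independent modulo constants, then $\omega(v_1),\dots,\omega(v_r)$ are linearly independent over $\mathbb F$.

**Lemma 6.** Suppose any network traces $\Gamma$ along any stratum by a map $w(\cdot)$. Let $x(t)$ be an analytic curve in $\Gamma$, and let $\xi(t)$ be an analytic normal to $\Gamma$ along it. Then the pre-activations and backpropagated signals of that network at $w(x(t))$ satisfy
$$\xi^\top dx=\sum_i\delta_i\,\omega(u_i)\qquad\text{in }\Omega.$$

*Proof.* Since $y_i$ is a rational function of $e^{u_i}$,
$$dy_i=(1-y_i^2)\,e^{-u_i}d(e^{u_i})=(1-y_i^2)\big(du_i+\omega(u_i)\big).$$
Write $u^{L+1}=x$. By (1),
$$(\delta^{\ell+1})^\top du^{\ell+1}=(\kappa^\ell)^\top dy^\ell=(\delta^\ell)^\top du^\ell+(\delta^\ell)^\top\omega(u^\ell).$$
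Summing over $\ell$ gives the claim, up to the term $(\delta^1)^\top W^1dw$. Criticality on the stratum gives $(W^1)^\top\delta^1=\sum_a\mu_a\nabla p_a(w)$ with analytic multipliers $\mu_a$. The remaining term is thus $\sum_a\mu_a\,d(p_a(w))=0$. ∎

The left side of this identity does not depend on the network.

### 3.3 Matching the neurons

**Lemma 7.** In the setting of Lemma 4, suppose a network $g$ also traces $\Gamma$, by a map $w(\cdot)$. Then $\tilde N\ge N$. If $\tilde N=N$, then $g$ is a copy of $f$, and after the relabeling we have $\tilde u=u$ along the curve of Lemma 4.

*Proof.* **Step 1: counting.** Extend $u_1,\dots,u_N$ by functions $v_1,\dots,v_r$ to a rational basis, modulo constants, of the span of all $u_i$ and $\tilde u_j$. Write
$$\tilde u=Qu+Q'v+\text{const}$$
with rational matrices $Q$ and $Q'$. Apply Lemma 6 to both networks and compare coefficients using Lemma 5. This gives
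$$\delta=Q^\top\tilde\delta,\qquad 0=Q'^\top\tilde\delta. \tag{3}$$
The $N$ rationally independent functions $\delta_i$ lie in the rational span of the $\tilde\delta_j$, so $\tilde N\ge N$.

From now on assume $\tilde N=N$. Then $Q$ is invertible, the $\tilde\delta_j$ are rationally independent, and $Q'=0$.

**Step 2: sign changes.** Choose coordinates on $V$ layer by layer. By Lemma 4(b), these coordinates of $\delta$ and $t$ generate a polynomial ring $R$ over $\mathbb C$. Let $\mathbb F_0$ be its fraction field. By (1) and (3), all of $\delta_i,\kappa_i,\tilde\delta_j,\tilde\kappa_j$ are nonzero elements of $R$ of degree at most one.

Let neuron $i$ lie in layer $\ell$, and put $\alpha_i=\kappa_i-\delta_i$. Here $\delta_i$ is a linear form in the variables of layer $\ell$. The term $\kappa_i$ is a linear form in those of layer $\ell+1$, or a polynomial in $t$ when $\ell=L$. So $\alpha_i$ has degree one and is prime.

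This prime is not proportional to any $\kappa_j$. Such a $\kappa_j$ would have to be a linear form in the variables of layer $\ell$ alone, forcing $\kappa_i=0$. Nor is it proportional to $\alpha_j$ for $j\ne i$. That would put $j$ in layer $\ell$ with $(\delta_j,\kappa_j)$ proportional to $(\delta_i,\kappa_i)$, giving $u_j=\pm u_i$, contrary to Lemma 4(a).

By (2), no nonempty product of distinct $y_i^2$ is a square in $\mathbb F_0$. Hence $\mathbb F_0(y_1,\dots,y_N)$ has Galois group $\{\pm1\}^N$ over $\mathbb F_0$. Let $\tau_i$ be the automorphism that changes the sign of $y_i$ alone. It inverts $E_i=e^{2u_i}$ and fixes the other $E_j$. Applying the $\tau_i$ also shows that $1,y_1,\dots,y_N$ are linearly independent over $\mathbb C$.

**Step 3: neurons.** Fix a neuron $j$ of $g$. Choose a positive integer $a$ for which all $m_i=aQ_{ji}$ are integers. Then, for a constant $c>0$,
$$Y:=e^{2a\tilde u_j}=c\prod_iE_i^{m_i}.$$
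The function $Y+Y^{-1}$ is a polynomial in $\cosh^2\tilde u_j=\tilde\kappa_j/\tilde\delta_j$, so it lies in $\mathbb F_0$. Therefore $\tau_iY\in\{Y,Y^{-1}\}$.

Take $i$ with $m_i\ne0$. Then $\tau_iY=YE_i^{-2m_i}\ne Y$, so $Y^2=E_i^{2m_i}$. Thus $\tilde u_j=\lambda u_i$ with $\lambda=m_i/a$. Every row of the invertible matrix $Q$ therefore has exactly one nonzero entry. So $j\mapsto i$ is a bijection, and (3) gives $\delta_i=\lambda\tilde\delta_j$.

The two ratios
$$\kappa_i/\delta_i=\cosh^2u_i,\qquad \lambda\tilde\kappa_j/\delta_i=\cosh^2(\lambda u_i)$$
are algebraic over $\mathbb C(E_i)$, so they are algebraically dependent. Three linearly independent polynomials of degree at most one have algebraically independent ratios. Hence $\delta_i,\kappa_i,\tilde\kappa_j$ are linearly dependent. Since $u_i$ is nonconstant, the functions $1,\cosh^2s,\cosh^2(\lambda s)$ are linearly dependent on an interval. This forces $\lambda=\pm1$. After changing signs and renaming the neurons of $g$, we have $\tilde u_i=u_i$ for all $i$.

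**Step 4: weights.** In both networks every neuron has a nonzero outgoing weight, because its backpropagated signal is nonzero. The output $x(t)$ is an affine combination of the last hidden layer of each network. Since $1,y_1,\dots,y_N$ are independent, these two layers consist of the same neurons, and the output weights and biases agree.

Apply the same argument to the pre-activations of this common layer, and continue downward. On reaching the first layer of either network we have used all $N$ neurons, so the depths agree. It remains that
$$W^1z(t)+b^1=\tilde W^1w(t)+\tilde b^1. \tag{4}$$
By Lemma 4(c), there are $k+1$ affinely independent points $z(t_a)$. The affine map defined by $T(z(t_a))=w(t_a)$ satisfies Definition 2. ∎

The first main result follows.

**Theorem 8.** Assume (AL) and (AG), with $M$ the ball or the sphere. With probability 1, every competitor satisfying (AC) has $\tilde N\ge N$, and if $\tilde N=N$, then $g$ is a copy of $f$ through an injective affine map $T$. If in addition $M=\tilde M$ is the unit sphere of $\mathbb R^k$, then $T$ is orthogonal.

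*Proof.* Assume (G1)–(G3) and the (Regularity condition). Since $K_\infty$ is empty, there is an open ball $U$ that is centered on $\partial K$ and disjoint from $K_\infty$.

By (G3), $U$ meets both the interior and the complement of $K$. So $\partial K\cap U$ disconnects $U$ and has dimension $n-1$. This set lies in $f(M)$. Splitting a ball $M$ into its interior and its boundary, Lemma 2 gives a patch $\Gamma\subseteq\partial K\cap U$ that $f$ traces along an open set or along the sphere.

By Lemma 1, some set $\hat g(S)$ meets $\Gamma$ in dimension $n-1$. By Lemma 2, $\hat g$ traces a smaller patch, which $f$ still traces. Lemma 7 shows that $\hat g$ has at least $N$ neurons, so $\tilde N\ge N$. If $\tilde N=N$, then $\hat g=g$, and $g$ is a copy of $f$.

For the last claim, $T$ is invertible, so $\tilde W^1$ is injective and (4) gives $w(t)=T(z(t))$. Write $T(z)=Az+c$. By Lemma 4(c),
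$$\|Az+c\|^2-1=\rho\,(\|z\|^2-1)$$
for a constant $\rho$. Comparing coefficients gives $A^\top c=0$, hence $c=0$, $\rho=1$ and $A^\top A=I$. ∎

Theorem 8 applies with $n=2$ for arbitrarily large $k$. So any two output coordinates determine all the hidden layers. If two generators of unspecified sizes both lie outside their exceptional sets, applying the theorem in both directions gives $\tilde N=N$ and $\tilde k=k$.

## 4 Unbounded latent space

Now let $M=\mathbb R^k$. Some or all of $\partial K$ may be reached only at infinity.

> **(Boundary condition)** Some point of $\partial K$ does not lie in $K_\infty$.

### 4.1 Arbitrary latent distributions

**Theorem 9.** Assume (AL) and (AG), with $M=\mathbb R^k$. The following hold with probability 1.

(a) If the (Boundary condition) holds, every competitor satisfying (AC) has $\tilde N\ge N$, and if $\tilde N=N$, then $g$ is a copy of $f$.

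(b) If it fails, there is a network $g$, differing from $f$ only in $b^1$, such that $f\ne g\circ T$ for every affine $T$. For every $P$ with a positive density, some $\tilde P$ with a positive density makes $g$ satisfy (AC).

*Proof.* The proof of Theorem 8 used boundedness only to find the ball $U$. The (Boundary condition) supplies such a ball, which proves (a).

For (b), fix all parameters except $b=b^1$, with $W^1$ satisfying (G1). Write $f_b$ and $K_b$, and consider only values of $b$ for which (G3) holds.

By Appendix A.1, $K_\infty$ is a finite union of ranges of networks in which the first-layer neurons outside a proper subset $A$ are frozen at $\pm1$. The subsets and signs that occur depend only on $W^1$. The pre-activations in $A$ stay bounded along a sequence tending to infinity. By (G1), there are thus fewer than $k$ rows in $A$, and they are independent. The outputs of these neurons fill $(-1,1)^A$ whatever $b$ is. Hence $K_\infty$ does not depend on $b$.

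If $\partial K_b\subseteq K_\infty$, then $K_b$ is the union of $K_\infty$ and some of the finitely many components of its complement. The biases that violate the condition therefore fall into finitely many definable classes, each with a common $K_b$. Almost every such $b$ lies in a class of positive measure.

In that class, choose $\tilde b$ outside the null set
$$\bigcup_\Pi\big(\Pi b+\operatorname{range}W^1\big),$$
where $\Pi$ ranges over signed permutation matrices. Then $g=f_{\tilde b}$ is not a copy of $f$. By Fubini's theorem, such a $g$ exists for almost every $f$ that violates the condition. If $f=g\circ T$, then Theorem 8, applied to the unit ball and its image under $T$, would make $g$ a copy of $f$. So there is no such $T$.

Let $O$ be the open set where $Df$ has rank $n$. Its complement is null, and $f(O)$ is open, definable and dense in $K$. So $K\setminus f(O)$ is null, and the pushforward $f_\#P$ is equivalent to Lebesgue measure on $K$. The same holds for $g_\#P$. Let $h>0$ be the density of $f_\#P$ with respect to $g_\#P$. Then $d\tilde P=(h\circ g)\,dP$ satisfies $g_\#\tilde P=f_\#P$. ∎

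### 4.2 Gaussian mixture latent distributions

An arbitrary $P$ cannot be recovered when $k>n$, since mass can be moved within the fibers of $f$. Gaussian mixtures with distinct covariances can be.

**Theorem 10.** Assume (AG) and $2\le n\le k$. With probability 1, the following holds whenever the (Boundary condition) does. Let $P$ and $\tilde P$ be finite mixtures of nondegenerate Gaussians on $\mathbb R^k$, each with pairwise distinct covariances. If (AC) holds and $\tilde N\le N$, then $g$ is a copy of $f$ through an invertible affine map $T$ with $T_\#P=\tilde P$. In particular, $T$ is orthogonal when $P=\tilde P=\mathcal N(0,I)$.

*Proof.* Theorem 9 gives $T$. Let $p$ and $p'$ be the densities of $P$ and $(T^{-1})_\#\tilde P$. They have the same pushforward under $f$, and we must show $p=p'$.

Take a patch $\Gamma\subseteq\partial K\setminus K_\infty$ that $f$ traces by $z(\cdot)$. Suppose the points of $\Gamma$ with a second preimage form a set of dimension $n-1$. By Lemma 2, $f$ traces a smaller patch by a map $w$ with $w(x)\ne z(x)$ everywhere. Apply Lemma 7 with $g=f$. It gives a relabeling that preserves $W^\ell$ for $\ell\ge2$. Working down from the output, (G2) shows that this relabeling is trivial. Then (4) gives $w(t)=z(t)$, a contradiction. After shrinking $\Gamma$, each of its points therefore has exactly one preimage.

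For $x\in\Gamma$, the preimages of small open balls around $x$ shrink to $z(x)$, since $x\notin K_\infty$. They have equal mass under $p$ and $p'$, so $p(z(x))=p'(z(x))$. Along the curve of Lemma 4, this reads
$$\sum_ce^{q_c(z(t))}=\sum_{c}e^{q'_{c}(z(t))}, \tag{5}$$
where $q_c$ and $q'_c$ are the quadratic logarithms of the weighted components.

The field $\mathbb F_1=\mathbb C(t,\delta,y,z)$ has transcendence degree $N+1$. Choose exponents $v_1,\dots,v_r$ from (5) that extend $u$ to a rational basis, modulo constants, of the span of $u$ and all the exponents. They lie in $\mathbb F_1$, so Ax's theorem makes $e^{v_1},\dots,e^{v_r}$ algebraically independent over $\mathbb F_1$. Hence (5) holds separately for each class of exponents modulo $\operatorname{span}_{\mathbb Q}(u)+\mathbb R$.

Two exponents in one class differ by a function that is affine in $z$ over $\mathbb C(y)$. By Lemma 4(c), they have the same quadratic part. So each class contains at most one term from each side of (5), and therefore exactly one from each. These two exponents agree along the curve, so they agree as polynomials by Lemma 4(c). Thus $p=p'$. ∎

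## 5 Examples

Both cases of Theorem 9 occur on open sets of parameters.

**The condition holds on an open set in every architecture allowed by (AG).** Let the first $k+1$ rows of $W^1$ positively span $\mathbb R^k$, and let $s$ be the sum of the outputs of these neurons. Large biases give $s(0)>k$. Every limit of $s$ at infinity is at most $k-1$, since along a subsequence one of the outputs tends to $-1$.

Choose the later layers so that $f_1$ is a strictly increasing function of $s$. Then $f_1(0)>\max_{x\in K_\infty}x_1$. This inequality survives small perturbations, which preserve positive spanning and change the map $y^1\mapsto f_1$ by a uniformly small amount. Any maximizer of $x_1$ over $K$ then lies in $\partial K\setminus K_\infty$.

**The condition fails on an open set.** Take $L=1$ and $n=2$, and let the columns of $W^2$ be pairwise independent. Let $B$ consist of the first two columns of $W^1$, and take $B$ close to $(W^2)^\top$. The range of $f$ lies in the interior of the polygon $C=W^2[-1,1]^N+b^2$.

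Restrict $f$ to the first two latent coordinates. The restriction has positive Jacobian by the Cauchy–Binet formula, so it is an open map. Every sign pattern of $B\zeta$ with $\zeta\ne0$ is the sign pattern of $(W^2)^\top\xi$ for some $\xi\ne0$. Hence every limit of the restriction at infinity maximizes some $\xi^\top x$ over $C$ and lies in $\partial C$. The range of the restriction is thus open and closed in the interior of $C$, and so equals it. Therefore $K=C$ and $\partial K\subseteq K_\infty$.

**One output is not enough for an unknown prior.** If $n=1$, then $K$ is an interval. Any nonconstant network can be rescaled to have the same interval, and the reweighting in the proof of Theorem 9(b) then applies.

## 6 Conclusion

Generic sigmoidal generators remain identifiable with arbitrarily many latent variables and only two observed ones. No further condition is needed when the latent support is a sphere or a ball. For full support, the (Boundary condition) decides the question.

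These are statements about exact distributions, and they give neither an algorithm nor a sample complexity bound. We have not classified nongeneric competitors with more than $N$ neurons. We also leave open whether a known Gaussian prior restores identifiability when the (Boundary condition) fails.

## A Omitted proofs

### A.1 Proof of Lemma 1

By (AC), $K=\overline{g(\tilde M)}$. If $\tilde M$ is compact, decompose it into strata.

Suppose $\tilde M=\mathbb R^{\tilde k}$ and $g(w_m)\to x$. Pass to a subsequence along which the first-layer pre-activations in some set $A$ converge and the others tend to $\pm\infty$. Let $\hat g$ be obtained by freezing the latter neurons at the corresponding values $\pm1$ and absorbing them into the next bias. Then $\hat g$ is $g$ itself, a network with fewer neurons, or a constant.

Affine subspaces are closed, so the limit of the pre-activations in $A$ is their value at some point $w_*$. Hence $x=\hat g(w_*)$. For every $w$ we also have $g(w_m-w_*+w)\to\hat g(w)$, so the whole range of $\hat g$ lies in $K$. There are finitely many choices of $A$ and of the signs, which proves the lemma.

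If the first weight matrix is injective, then $A$ is a proper subset exactly when $\|w_m\|\to\infty$. Applied to $f$, this gives the description of $K_\infty$ used in Theorem 9. ∎

### A.2 Proof of Lemma 3

Fix $S$ and $m$. Let $d=\dim S$, and let $D$ be the number of parameters. We claim that for each fixed $(z,\xi)$, the parameters for which this pair is critical but not $m$-regular form a set of dimension at most $D-d-1$.

The claim implies the lemma. The definable set of all such triples of parameters, $z$ and $\xi$ has dimension at most $D+n-2$. Its fibers over the parameters therefore have dimension at most $n-2$ outside a null set. There are only countably many choices of $S$ and $m$.

To prove the claim, rotate the outputs so that $\xi=e_1$. Let $a_1^\top$ and $a_2^\top$ be the first two rows of $W^{L+1}$. Replace the hidden biases by the activations $y\in(-1,1)^N$ at $z$. This is a definable change of coordinates, with inverse $b^\ell=\operatorname{artanh}y^\ell-W^\ell y^{\ell-1}$.

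Let $J^0$ be the inclusion of $T_zS$, written in an orthonormal basis, and put
$$J^\ell=\operatorname{diag}\big(1-(y^\ell)^2\big)\,W^\ell J^{\ell-1}.$$
The pair is critical exactly when $a_1^\top J^L=0$.

**Step 1: deficient rank.** Prescribe the ranks $r_\ell$ of $J^\ell$, with $r_0=d$. Given $y$ and the earlier weights, the rank condition on $W^\ell$ has codimension
$$(r_{\ell-1}-r_\ell)(n_\ell-r_\ell)\ge2(r_{\ell-1}-r_\ell),$$
because $n_\ell\ge d+1$. Criticality imposes $r_L$ conditions on $a_1$. The total codimension is at least $2d-r_L$, which is at least $d+1$ when $r_L<d$.

**Step 2: full rank.** Where $J^L$ has rank $d$, write $a_1$ as the orthogonal projection of a free vector onto $(\operatorname{range}J^L)^\perp$. This parametrizes the critical parameters by a rational map, defined on an open subset of $\mathbb R^D$, whose fibers have dimension $d$. It suffices to show that each quantity in the definition of $m$-regularity pulls back to a nonzero rational function.

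*The signals $\kappa_i$.* Let $i$ lie in layer $\ell$. Choose weights so that $J^\ell$ has rank $d$ and its range omits the coordinate vector $e_i$. Choose the later linearized layers to be injective on $\operatorname{range}J^\ell\oplus\mathbb Re_i$. Both choices are possible because all widths exceed $d$. Finally choose $a_1$ orthogonal to the range of $J^L$ but not to the image of $e_i$. Then $\kappa_i\ne0$.

*The Hessian determinant.* Let $\gamma_i\in\mathbb R^d$ be the gradient of $u_i$ along $S$. The Hessian of $f_1|_S$ at the critical point is
$$H=-2\sum_i\delta_iy_i\,\gamma_i\gamma_i^\top-\mu I,$$
where $\mu=z^\top(W^1)^\top\delta^1$ on the sphere and $\mu=0$ on $\mathbb R^k$. Take a point at which all $\delta_i$ and $y_i$ are nonzero. Replacing $y_i$ by $\epsilon_iy_i$, with $\epsilon_i=\pm1$, leaves $J^\ell,\delta,\gamma$ and $\mu$ unchanged.

The resulting determinant is a polynomial in $\epsilon$ of degree at most one in each variable. Since $J^1$ has rank $d$, some $d$ first-layer neurons have independent gradients. The product of their signs has a nonzero coefficient, by the Cauchy–Binet formula. A nonzero polynomial of this kind cannot vanish on all of $\{\pm1\}^N$. So $\det H\not\equiv0$.

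*The derivative of $m^\top u$.* By implicit differentiation, its value in the direction $e_2$ is
$$-a_2^\top J^LH^{-1}\sum_im_i\gamma_i.$$
Choose $i$ with $m_i\ne0$ in the deepest possible layer $\ell$. The incoming weights of neuron $i$ occur in the sum only through $\gamma_i$, which is their image under $(J^{\ell-1})^\top$. So the sum is not identically zero. The vector $J^LH^{-1}\sum_im_i\gamma_i$ is therefore generically nonzero, and it does not involve $a_2$. Hence the derivative is not identically zero. ∎

### A.3 Proof of Lemma 5

We use the following case of Rosenlicht (1976, Proposition 4).

> If $c_1,\dots,c_s\in\mathbb C$ are linearly independent over $\mathbb Q$, and $\sum_ac_a\,dY_a/Y_a+dh=0$ in $\Omega$ with $Y_a\in\mathbb F\setminus\{0\}$ and $h\in\mathbb F$, then every $Y_a$ is constant.

The derivation $\partial=\partial/\partial t$ acts on $\Omega$ by the Lie derivative
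$$\mathcal L(a\,db)=(\partial a)\,db+a\,d(\partial b).$$
We have $\mathcal L\omega(v)=d(e^{-v}\partial e^v)-d(\partial v)=0$.

Suppose the $\omega(v_i)$ are dependent. Take a relation $\sum_i\beta_i\omega(v_i)=0$ with the fewest nonzero coefficients, one of which is $1$. Applying $\mathcal L$ gives a shorter relation, so every $\beta_i$ is constant.

Write $\beta_i=\sum_am_{ia}c_a$ with integers $m_{ia}$ and rationally independent $c_a\in\mathbb C$. With $Y_a=\exp\sum_im_{ia}v_i$, the relation becomes
$$\sum_ac_a\frac{dY_a}{Y_a}-d\Big(\sum_i\beta_iv_i\Big)=0.$$
So every $Y_a$ is constant. Independence modulo constants then gives $m_{ia}=0$ for all $i$ and $a$, a contradiction. ∎
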